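# An Optimal Hypothesis Space for Transduction under the Clustering Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time procedure that builds a hypothesis space from unlabeled data, and prove that under the clustering assumption it is nearly optimal on every sample and for every kernel. The procedure rescales the examples until they carry equal weight in the leading eigenvectors of the kernel matrix, and keeps these eigenvectors. Its test error exceeds by only $O(\varepsilon)$ the minimax error of computationally unbounded learners on the same sample. The price is a factor polynomial in $1/\varepsilon$ in the number of labels and in the margin, with no dependence on any other parameter. This guarantee concerns assumptions that tolerate a few points near the decision boundary. For assumptions that tolerate none we prove two cryptographic lower bounds. First, every sample has a perfectly clustered extension on which efficient learners gain essentially nothing over our procedure. Second, there are samples with margin $\gamma$ on which one label suffices statistically, while efficient learners need almost $1/\gamma^2$ labels. Consequently, an assumption on the $p$th power mean of the margins can be exploited efficiently for $-1<p<0$, but not for $p<-1$.

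## 1. Introduction

The usual reason for expecting unlabeled data to help in classification is the *clustering assumption*: the decision boundary passes through a region that contains few examples. Two families of transductive algorithms rest on it. The first searches directly for a separator that is far from all labeled and unlabeled points, as the transductive SVM does (Vapnik, 1998). This search is NP-hard. The second family computes a few eigenvectors of a kernel matrix or of a graph Laplacian and learns in their span (Joachims, 2003; Belkin & Niyogi, 2004). These spectral algorithms are efficient, but it is not clear how much of the information in the unlabeled data they discard.

El-Yaniv and Pechyony (2009) developed risk bounds for hypothesis spaces chosen after seeing the unlabeled sample. They described algorithms by an *unlabeled-labeled representation* (ULR) $h=U\alpha$, in which the matrix $U$ is computed without labels. They asked how to optimize $U$, and in particular how to choose the hypothesis space efficiently when the clustering assumption holds. We answer this question for the margin form of the assumption, with an arbitrary kernel.

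Our first result (Theorem 1) is a spectral ULR that competes with every learner on every sample. Suppose that the labels come from a hyperplane with margin $\gamma$ on all but an $\varepsilon$ fraction of the points. With $m$ labels, our algorithm is within $O(\varepsilon)$ of the best error that any learner can guarantee with $\varepsilon^4m$ labels, on the same sample, for margin $\varepsilon^5\gamma$ and tolerance $2\varepsilon$. The competitor may be designed for this sample and may use unlimited time. No distributional assumption is made.

The proof assigns to each point a scale $\nu_i$, computed from the unlabeled data, which has two properties. Points whose margin is well above their scale are classified correctly by a low-rank ULR. On points whose margin is below their scale, a random perturbation of the separator defeats every learner. The upper and lower bounds therefore count the same set of points.

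An unbounded learner can do much better if it is promised that *no* point is near the boundary. Our second result (Theorem 2) shows, under a lattice assumption, that such an empty band can be planted undetectably in any sample. The spectral ULR thus remains optimal among efficient learners, up to a further loss in the margin. Our third result (Theorem 3) shows, assuming only one-way functions, that the gap between unbounded and efficient learners can be nearly as large as possible.

Section 2 defines the model. Section 3 constructs the representation, and Section 4 proves its optimality. Section 5 treats perfectly clustered samples. Section 6 determines which margin assumptions can be exploited efficiently, and Section 7 lists what remains open. Three technical proofs are deferred to Appendices A–C.

### 1.1 Related Work

In the worst case over samples, unlabeled data do not improve the minimax rate of realizable classification (Tolstikhin & Lopez-Paz, 2016). Their value must therefore be measured sample by sample. For a known marginal distribution, Benedek and Itai (1991) showed that searching through a cover of the class is optimal up to factors depending on the accuracy. Balcan and Blum (2010) applied covers to assumptions such as a large margin on unlabeled data. These covers can be exponentially large. Dughmi and Pour (2026) proved limits on instance-optimal semi-supervised learners that access a general class through an oracle.

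The closest characterization for margin classes is that of Sabato, Srebro, and Tishby (2013). Their lower bound concerns margin-error minimization under sub-Gaussian distributions with independent features. Ours holds for all learners and all samples. We know of no earlier polynomial-time algorithm with such a guarantee under the clustering assumption.

Several ingredients of our algorithm are known. Minimizing the hinge loss over leading kernel eigenvectors is the kernel projection machine of Blanchard, Massart, Vert, and Zwald (2004). Our rescaling is a truncated form of radial isotropic position (Tyler, 1987; Barthe, 1998; Forster, 2002), and our potential function adapts the log-determinant used in that theory. Diakonikolas, Kane, and Tzamos (2021) used radial isotropy for learning halfspaces. Karnin, Liberty, Lovett, Schwartz, and Weinstein (2012) used Gaussian combinations of reweighted singular vectors to find one hyperplane that is far from most points. They also proved that maximizing the distance from all points is NP-hard. That hardness result does not restrict learners that only have to predict labels.

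Theorem 2 relies on the continuous learning with errors problem of Bruna, Regev, Song, and Tang (2021), and on their rejection sampling idea. The same idea underlies hardness results for halfspaces with noisy labels (Diakonikolas, Kane, Manurangsi, & Ren, 2022; Tiegel, 2023). Our labels are noiseless, and enough of them make the problem easy. The reduction must therefore produce the labels without knowing the secret. Cryptographic gaps in supervised sample complexity go back to Decatur, Goldreich, and Ron (1999).

## 2. Definitions

### 2.1 Learning Model

We use the distribution-free transductive model. The full sample consists of $N=m+u$ points $x_1,\dots,x_N$ in the unit ball of a Euclidean space, whose dimension we may take to be at most $N$. They are the rows of a matrix $X$. A labeling $y\in\{\pm1\}^N$ is fixed. The learner receives $X$ and the labels of a uniformly random set $S$ of $m$ points. The training and test errors of a classifier $h$ under the 0/1 loss are $\widehat{\mathcal L}_m(h)$ and $\mathcal L_u(h)$. We set $\operatorname{sgn}(0)=1$ and $Q=1/m+1/u$.

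Our algorithm uses only inner products. It therefore applies to any kernel, including the suitably scaled pseudoinverse of a graph Laplacian.

Let $\sigma_1,\dots,\sigma_N$ be independent, equal to $1$ and to $-1$ with probability $mu/N^2$ each, and to $0$ otherwise. The transductive Rademacher complexity of $\mathcal V\subseteq\mathbb R^N$ is $R_{m+u}(\mathcal V)=Q\,\mathbf E\sup_{v\in\mathcal V}\langle\sigma,v\rangle$. Let $\mathcal H$ be a set of classifiers fixed before $S$ is drawn, and let $L_{\mathcal H}$ be its set of loss vectors. By Theorem 1 of El-Yaniv and Pechyony (2009), with probability at least $1-\delta$ every $h\in\mathcal H$ satisfies

$$\mathcal L_u(h)\le\widehat{\mathcal L}_m(h)+R_{m+u}(L_{\mathcal H})+5.05\,Q\sqrt{\min(m,u)}+\sqrt{2Q\ln(1/\delta)}.\tag{1}$$

### 2.2 Clustering Assumptions and Minimax Error

**Definition 1.** A vector $w$ is a *$(\gamma,\eta)$-separator* if $\|w\|\le1$ and $|\langle w,x_i\rangle|\ge\gamma$ for all but at most $\eta N$ indices $i$. We write $\mathcal C_X(\gamma,\eta)$ for the set of labelings $\operatorname{sgn}(Xw)$ induced by such vectors.

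We call the assumption $y\in\mathcal C_X(\gamma,\eta)$ *soft* if $\eta>0$ and *hard* if $\eta=0$.

**Definition 2.** For a set $\mathcal C$ of labelings of $X$, the *minimax error* $\operatorname{OPT}(\mathcal C,m_0)$ is the infimum, over all randomized learners, of the largest expected test error over $y\in\mathcal C$ when $m_0$ of the $N$ points are labeled. These learners know $X$ and $\mathcal C$, and their running time is unrestricted.

Throughout Sections 3–5 we fix parameters satisfying

$$0<\varepsilon\le\tfrac12,\qquad 0<\gamma\le1,\qquad m\le u,\qquad 1\le m_0\le\varepsilon^4m.\tag{2}$$

Our algorithm receives $m$ labels and its competitors receive $m_0$. We assume that $\mathcal C_X(\gamma,\varepsilon)$ is nonempty. The letter $C$ denotes universal constants. Running times are measured in operations on real numbers.

## 3. The Balanced Spectral Representation

Let $f(\lambda)=0$ for $\lambda\le1$ and $f(\lambda)=(1-1/\lambda)^2$ for $\lambda>1$. Given positive *scales* $\nu_1,\dots,\nu_N$, let $\widetilde X$ be the matrix with rows $x_i/\nu_i$, and set

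$$K=\frac1N\widetilde X\widetilde X^T,\qquad P=f(K),\qquad\theta=\frac{\varepsilon^2m}{N}.$$

Here $f$ acts on the eigenvalues of $K$. Thus $0\preceq P\preceq I$, and $P(i,i)$ measures the weight of the $i$th example in the eigenvectors whose eigenvalues exceed one.

**Definition 3.** The scales are *balanced* if $P(i,i)\le3\theta/2$ for every $i$, and $P(i,i)\ge\theta/2$ for every $i$ with $\nu_i>\varepsilon\gamma$.

The next lemma is proved in Appendix A.

**Lemma 1.** *Balanced scales exist for every full sample. They can be found with $O(N^2\ln(1/(\varepsilon\gamma)))$ eigendecompositions of $N\times N$ matrices.*

**Algorithm 1 (balanced spectral learner).**

1. Compute balanced scales.
2. Let the columns of $U$ be orthonormal eigenvectors of $K$ for all eigenvalues larger than $2$.
3. Find $\hat\alpha$ minimizing $\sum_{i\in S}(1-y_i(U\alpha)_i)_+$. This is a linear program.
4. Draw $\tau$ uniformly from $[-1,1]$ and output $h(i)=\operatorname{sgn}((U\hat\alpha)_i-\tau)$.

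The first two steps use no labels, so $U\hat\alpha$ is a ULR. Since $f(\lambda)\ge1/4$ for $\lambda\ge2$, the number $r$ of columns of $U$ satisfies

$$r\le4\operatorname{tr}P\le6\varepsilon^2m.\tag{3}$$

We write $\operatorname{SPEC}$ for the largest expected test error of Algorithm 1 over $y\in\mathcal C_X(\gamma,\varepsilon)$.

**Remark 1.** Rescaling is necessary. Let $\mathbf e_0,\mathbf e_1,\dots$ be orthonormal. Place a $1-\varepsilon$ fraction of the points at $\pm\gamma\mathbf e_0$, and divide the rest equally among $\mathbf e_1,\dots,\mathbf e_n$, where $n<\varepsilon/\gamma^2$. One label gives error $O(\varepsilon)$. Yet $\mathbf e_0$ is the last of the $n+1$ principal directions of the unscaled sample.

## 4. Risk Bound and its Optimality

Fix balanced scales. Both bounds in this section are expressed through the following quantity.

**Definition 4.** The point $x_i$ is *fragile* for $w$ if $|\langle w,x_i\rangle|<\nu_i/\varepsilon$. The fraction of fragile points is denoted by $\psi(w)$.

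### 4.1 Upper Bound for the Spectral Learner

**Lemma 2.** *For every labeling, with probability at least $1-\delta$ the output of Algorithm 1 satisfies*

$$\mathcal L_u(h)\le\widehat{\mathcal L}_m(h)+C\varepsilon+2\sqrt{\ln(1/\delta)/m}.\tag{4}$$

*If $y=\operatorname{sgn}(Xw)$ with $\|w\|\le1$, then $\mathbf E\widehat{\mathcal L}_m(h)\le\psi(w)/2+\varepsilon$ and $\mathbf E\mathcal L_u(h)\le\psi(w)/2+C\varepsilon$.*

**Proof:** Let $\mathcal H$ consist of all classifiers $\operatorname{sgn}(U\alpha-\tau\mathbf 1)$. Both $\mathcal H$ and $L_{\mathcal H}$ have VC dimension at most $r+1$. For a set of binary vectors of VC dimension $d$ on $t$ coordinates, the expected maximal inner product with a uniform sign vector is at most $C\sqrt{dt}$ (Dudley, 1978; Haussler, 1995). We apply this on the support of $\sigma$, whose expected size is $2/Q$. By Jensen's inequality, (3) and $Q\le2/m$,

$$R_{m+u}(L_{\mathcal H})\le C\sqrt{(r+1)Q}\le C\varepsilon .$$

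Since $m\ge\varepsilon^{-4}$, inequality (4) follows from (1).

Now let $a=\widetilde Xw$ and $b=(I-UU^T)a$. The eigenvalues of $K$ outside the span of $U$ are at most $2$, so $\|b\|^2\le2N$. Consider the coefficient vector $\alpha=\varepsilon U^Ta$, which does not depend on $S$. We have $U\alpha=\varepsilon(a-b)$ and $y_ia_i=|a_i|$. Hence

$$(1-y_i(U\alpha)_i)_+\le(1-\varepsilon|a_i|)_++\varepsilon|b_i|\le\mathbb 1[x_i\text{ is fragile}]+\varepsilon|b_i|.$$

The average hinge loss of $\alpha$ on the full sample is therefore at most $\psi(w)+\sqrt2\,\varepsilon$. This also bounds the expected average hinge loss of $\hat\alpha$ on the training set.

Over the choice of $\tau$, the probability of misclassifying a point is at most half its hinge loss. This gives the bound on $\mathbf E\widehat{\mathcal L}_m(h)$. Integrating the tail bound (4) gives the bound on $\mathbf E\mathcal L_u(h)$. $\square$

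### 4.2 Lower Bound for All Learners

We now perturb the separator so that its fragile points become unpredictable. The bound holds even for a learner that sees the real-valued scores of the training points. We need this stronger form in Section 5.

**Lemma 3.** *For every $(\gamma,\varepsilon)$-separator $w$ there is a centered Gaussian vector $W$ with the following properties.*

1. *$\mathbf E\|W\|^2\le2$.*
2. *For every $i$, the standard deviation of $\langle W,x_i\rangle$ is at least $\varepsilon^2|\langle w,x_i\rangle|$.*
3. *Fix any set $S$ of $m_0$ points. Every randomized rule that predicts $\operatorname{sgn}(XW)$ from the scores $(\langle W,x_j\rangle)_{j\in S}$ has expected error at least $\psi(w)/2-3\varepsilon/2$ on the remaining points.*

**Proof:** Let $g\sim\mathcal N(0,I_N)$ and $\xi\sim\mathcal N(0,1)$ be independent, and let $K^+$ be the pseudoinverse of $K$. Define

$$v=\frac1{N\sqrt\theta}\,\widetilde X^TK^+P^{1/2}g,\qquad W=\varepsilon^2\xi\,w+v.$$

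Property 2 is immediate. Since $f$ vanishes on eigenvalues that are at most one,

$$\widetilde Xv=\frac{P^{1/2}g}{\sqrt\theta},\qquad\mathbf E\|v\|^2=\frac{\operatorname{tr}(K^+P)}{N\theta}\le\frac{\operatorname{tr}P}{N\theta}\le\frac32 .\tag{5}$$

This proves property 1.

For property 3, let $a=\widetilde Xw$ and let $p_i$ be the $i$th column of $P^{1/2}$. The label of $x_i$ is the sign of

$$A_i=\frac{\langle W,x_i\rangle}{\nu_i}=\varepsilon^2\xi a_i+\frac{\langle p_i,g\rangle}{\sqrt\theta}.$$

Let $\Pi$ be the orthogonal projection onto the span of $\{p_j:j\in S\}$. We reveal $\xi$ and $\Pi g$ to the rule. This can only help it, because they determine the scores on $S$.

The variable $A_i$ is the sum of a revealed Gaussian and an independent centered Gaussian. The revealed part has variance $\varepsilon^4a_i^2+\rho_i$, where $\rho_i=\|\Pi p_i\|^2/\theta$. Since $P\preceq I$,

$$\frac1N\sum_{i=1}^N\rho_i=\frac{\operatorname{tr}(\Pi P)}{N\theta}\le\frac{m_0}{\varepsilon^2m}\le\varepsilon^2.\tag{6}$$

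Let $F$ be the set of fragile points with $\nu_i>\varepsilon\gamma$. A fragile point outside $F$ satisfies $|\langle w,x_i\rangle|<\gamma$, so $|F|\ge(\psi(w)-\varepsilon)N$. For $i\in F$ we have $\varepsilon^4a_i^2\le\varepsilon^2$. Balancedness gives $\operatorname{Var}A_i\ge P(i,i)/\theta\ge1/2$. The correlation $c_i$ between $A_i$ and its revealed part therefore satisfies $c_i^2\le2(\varepsilon^2+\rho_i)$.

The best prediction of $\operatorname{sgn}(A_i)$ is the sign of the revealed part. It errs with probability $\arccos(c_i)/\pi\ge(1-c_i)/2$. For $i\in S$ we have $c_i=1$, so these points contribute nothing. By (6) and concavity of the square root, the expected number of errors outside $S$ is at least

$$\frac{|F|}2-\frac12\sum_{i=1}^N\sqrt{2(\varepsilon^2+\rho_i)}\ \ge\ \Big(\frac{\psi(w)-\varepsilon}2-\varepsilon\Big)N .$$

There are at most $N$ points outside $S$, and property 3 follows. $\square$

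**Remark 2.** The inequality $\operatorname{tr}(K^+P)\le\operatorname{tr}P$ in (5) is the reason for cutting $f$ off at one. It fails for the ridge function $\lambda/(1+\lambda)$. Many small eigenvalues can then contribute most of $P$, although no short vector has large scores in their directions.

### 4.3 The Oracle Inequality

**Theorem 1.** *For every full sample $X$ and all parameters satisfying (2), Algorithm 1 runs in time polynomial in $N$ and $\ln(1/\gamma)$, and*

$$\operatorname{SPEC}\ \le\ \operatorname{OPT}\big(\mathcal C_X(\varepsilon^5\gamma,\,2\varepsilon),\,m_0\big)+C\varepsilon .$$

**Proof:** Let $w$ be a $(\gamma,\varepsilon)$-separator, and take $W$ from Lemma 3. If $|\langle w,x_i\rangle|\ge\gamma$, then property 2 gives

$$\mathbf P\{|\langle W,x_i\rangle|<\varepsilon^4\gamma\}\le\varepsilon^2 .$$

By Markov's inequality, this event occurs for more than $\varepsilon N$ such points with probability at most $\varepsilon$. Also, $\mathbf P\{\|W\|>1/\varepsilon\}\le2\varepsilon^2\le\varepsilon$. Hence $\varepsilon W$ is an $(\varepsilon^5\gamma,2\varepsilon)$-separator with probability at least $1-2\varepsilon$.

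Run an arbitrary learner with $m_0$ labels on the random labeling $\operatorname{sgn}(XW)$. Its expected test error is at most $2\varepsilon$ plus its worst error on $\mathcal C_X(\varepsilon^5\gamma,2\varepsilon)$. By property 3,

$$\frac{\psi(w)}2\le\operatorname{OPT}\big(\mathcal C_X(\varepsilon^5\gamma,2\varepsilon),m_0\big)+\frac72\varepsilon .$$

Lemma 2 completes the proof. $\square$

The supervised margin bound needs on the order of $1/\gamma^2$ labels to guarantee a small constant error. Theorem 1 replaces $1/\gamma^2$ by the true label complexity of the given sample, up to the stated factors in $\varepsilon$.

The learner can also certify this performance. The right side of (4) is computable from the data, and the proof bounds its expectation by the minimax error plus $C\varepsilon+2\sqrt{\ln(1/\delta)/m}$. With this choice of $U$, the transductive Rademacher bound is thus nearly tight on every sample.

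## 5. Hard Clusters and Efficient Learners

The random separator of Lemma 3 may pass close to a few points, so the hard assumption may exclude it. In this section we append features that open an empty band around it. To an efficient learner these features look like noise.

### 5.1 The Hardness Assumption

Let $s_0$ be a uniformly random unit vector in $\mathbb R^\kappa$. The *continuous learning with errors* (CLWE) problem is to distinguish independent pairs

$$\big(g,\ \sqrt\kappa\,\langle s_0,g\rangle+e \bmod 1\big),\qquad g\sim\mathcal N(0,I_\kappa),\quad e\sim\mathcal N(0,\kappa^{-2}),$$

from pairs whose second entry is uniform on $[0,1)$ and independent of $g$. Let $\operatorname{Adv}(\kappa,T)$ be the largest distinguishing advantage of a randomized circuit of size $T$.

Bruna et al. (2021) give a polynomial-time quantum reduction to this problem from approximating the shortest vector problem (GapSVP) within polynomial factors in the worst case. In their normalization our frequency is $\sqrt{2\pi\kappa}$, which exceeds the required $2\sqrt\kappa$. Thus $\operatorname{Adv}(\kappa,\operatorname{poly}(\kappa))\to0$ if that lattice problem is hard for polynomial-size quantum circuits.

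### 5.2 Planting an Empty Band

**Theorem 2.** *Assume (2), $m_0\le\gamma^{-2}$ and $\kappa\ge C(\ln N+1/\varepsilon)$. For every full sample $X$ there is a random labeled sample $(X',y')$, where $x_i'$ consists of $x_i/\sqrt2$ followed by additional coordinates, such that:*

1. *With probability at least $1-\varepsilon$, the points of $X'$ lie in the unit ball and $y'\in\mathcal C_{X'}(\varepsilon^3\gamma/\kappa^2,\,0)$.*
2. *Every learner of circuit size $T$ that receives $m_0$ labels has expected test error on $(X',y')$ at least*
$$\operatorname{SPEC}-C\varepsilon-\operatorname{Adv}\big(\kappa,\ T+\operatorname{poly}(N,\kappa)\big).$$

Here $\operatorname{SPEC}$ is the error of Algorithm 1 on the original sample under the soft assumption. The competing learner may depend on $X$ and is free to ignore the added coordinates. The condition $m_0\le\gamma^{-2}$ only excludes the range in which supervised learning from $m$ labels already has error $O(\varepsilon)$.

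For fixed $\varepsilon$ and polynomial-size learners, one may take $\kappa=\lceil N^\delta\rceil$ with any $\delta>0$. If CLWE is hard for circuits of size $\exp(\kappa^{\Omega(1)})$, then a polylogarithmic $\kappa$ suffices.

We now describe the construction. Choose a $(\gamma,\varepsilon)$-separator $w$ that maximizes $\psi$, and take $W$ from Lemma 3. Let $\beta=\varepsilon^3\gamma$ and $k=2m_0+\kappa+2$. Let $s$ be an independent uniformly random unit vector in $\mathbb R^k$. Independently for each $i$, draw pairs $z\sim\mathcal N(0,I_k)$ and $e\sim\mathcal N(0,\kappa^{-2})$ until

$$\kappa\Big(\frac{\langle W,x_i\rangle}\beta+\langle s,z\rangle\Big)+e \bmod 1\ \in\ \Big[\frac14,\frac34\Big].\tag{7}$$

Call the accepted pair $(z_i,e_i)$, and set

$$x_i'=\frac1{\sqrt2}\Big(x_i,\ \frac{z_i}{2\sqrt k}\Big),\qquad y_i'=\operatorname{sgn}\big(\langle W,x_i\rangle+\beta\langle s,z_i\rangle\big).$$

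A Gaussian of standard deviation $\kappa$ has density at least $1-1/\kappa$ modulo one. Each trial therefore succeeds with probability at least $1/3$. Consequently, given $W$ and $s$, the density of $(z_i,e_i)$ is at most three times that of an unconditioned pair.

The next lemma, proved in Appendix B, simulates this experiment without knowledge of the CLWE secret.

**Lemma 4.** *There is a circuit of size $\operatorname{poly}(N,\kappa)$ that reads a CLWE challenge and outputs $W$, a training set $S$ of size $m_0$, the vectors $z_1,\dots,z_N$, and the labels $y'_S$.*

- *On genuine pairs, its output is within total variation distance $\varepsilon$ of the distribution above.*
- *On uniform pairs, its output is within distance $\varepsilon$ of the distribution obtained by replacing every $z_i$, $i\notin S$, with a fresh standard Gaussian vector.*

**Proof of Theorem 2:**

*Step 1: The margin.* We have $\|W\|^2\le\kappa$, and $\|z_i\|\le2\sqrt k$ and $|e_i|\le1/8$ for all $i$, except with probability at most

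$$2/\kappa+3N\exp(-k/2)+6N\exp(-\kappa^2/128)\le\varepsilon .$$

On this event $\|x_i'\|\le1$, and (7) gives $|\langle W,x_i\rangle+\beta\langle s,z_i\rangle|\ge\beta/(8\kappa)$ for every $i$. The vector $W'=(W,\,2\beta\sqrt k\,s)$ satisfies

$$\sqrt2\,\langle W',x_i'\rangle=\langle W,x_i\rangle+\beta\langle s,z_i\rangle .$$

Since $m_0\le\gamma^{-2}$, we have $4\beta^2k\le\kappa$, and so $\|W'\|^2\le2\kappa$. The normalized vector $W'$ thus induces $y'$ with margin at least $\beta/(16\kappa^{3/2})\ge\beta/\kappa^2$ on all points.

*Step 2: The labels barely change.* Suppose that $|\langle w,x_i\rangle|\ge\gamma$. Then $\langle W,x_i\rangle$ has standard deviation at least $\beta/\varepsilon$. With $G$ an independent standard Gaussian,

$$\mathbf P\{y_i'\ne\operatorname{sgn}\langle W,x_i\rangle\}\le3\,\mathbf P\{\beta|G|\ge|\langle W,x_i\rangle|\}\le\frac6\pi\arctan\varepsilon\le2\varepsilon .$$

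Hence $y'$ and $\operatorname{sgn}(XW)$ differ at a random test point with probability at most $3\varepsilon$.

*Step 3: The distinguisher.* Run the circuit of Lemma 4 and give the resulting sample to the learner. Choose a random test point $i$, and accept if the prediction differs from $\operatorname{sgn}\langle W,x_i\rangle$.

On genuine pairs, Step 2 shows that the acceptance probability is at most the learner's expected test error plus $4\varepsilon$.

In the second distribution of Lemma 4, the learner's input depends on $W$ only through the scores of the training points. By Lemma 3, the acceptance probability on uniform pairs is at least $\psi(w)/2-5\varepsilon/2$.

The two probabilities differ by at most $\operatorname{Adv}(\kappa,T+\operatorname{poly}(N,\kappa))$. Finally, $\psi(w)/2\ge\operatorname{SPEC}-C\varepsilon$ by Lemma 2 and the choice of $w$. $\square$

## 6. Application: A Threshold for Margin Assumptions

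Soft and hard assumptions can be placed on a single scale. For $p<0$ define the power mean of the margins by

$$M_p(w)=\Big(\frac1N\sum_{i=1}^N|\langle w,x_i\rangle|^p\Big)^{1/p}.$$

We set $M_p(w)=0$ if some score vanishes, and $M_{-\infty}(w)=\min_i|\langle w,x_i\rangle|$. Let $\mathcal M_p(\gamma)$ be the set of labelings $\operatorname{sgn}(Xw)$ with $\|w\|\le1$ and $M_p(w)\ge\gamma$. The case $p=-\infty$ is the assumption behind the transductive SVM.

For $p<-1$ the unlabeled data can determine almost the whole labeling and still be useless to efficient learners. The proof is in Appendix C.

**Theorem 3.** *Suppose that one-way functions secure against polynomial-size circuits exist. Fix $-\infty\le p<-1$, $0<\delta<1$ and $A\ge1$. There is a sequence of efficiently samplable labeled samples, with $\gamma\to0$ and $N=\operatorname{poly}(1/\gamma)$, such that:*

1. *The labeling belongs to $\mathcal C_X(\gamma,0)$, and hence to $\mathcal M_p(\gamma)$.*
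2. *With probability $1-o(1)$, $\operatorname{OPT}(\mathcal M_p(\gamma^A),1)=o(1)$.*
3. *Every polynomial-size learner that receives at most $\gamma^{-2+\delta}$ labels has expected test error at least $1/2-o(1)$.*

The exponent $2$ cannot be increased, since the SVM attains small constant error from $O(1/\gamma^2)$ labels without using unlabeled data (Vapnik, 1998).

Call an exponent $p$ *efficiently exploitable* if for every $\varepsilon>0$ there are a constant $c>0$ and a learner running in time $\operatorname{poly}(N,1/\gamma)$ with the following guarantee. For all $X$, $\gamma$, $m\le u$, $1\le m_0\le cm$ and $y\in\mathcal M_p(\gamma)$, its expected test error from $m$ labels is at most $\operatorname{OPT}(\mathcal M_p(c\gamma),m_0)+\varepsilon$.

**Corollary 1.** *Every $p\in(-1,0)$ is efficiently exploitable, by Algorithm 1. Under the assumption of Theorem 3, no $p<-1$ is efficiently exploitable.*

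**Proof:** For the second statement, apply Theorem 3 with $A=2$, $m_0=1$ and $m=\lceil1/c\rceil$.

For the first, let $\|w\|\le1$ and $M_p(w)\ge\gamma$. By Markov's inequality, $w$ is an $(\varepsilon^{1/|p|}\gamma,\varepsilon)$-separator. Run Algorithm 1 with this margin, and take $W$ from Lemma 3. Because $p>-1$, the moment $c_p=\mathbf E|G|^p$ of a standard Gaussian is finite. Property 2 gives

$$\mathbf E\,M_p(W)^p\le c_p(\varepsilon^2\gamma)^p.$$

So, with probability at least $1-2\varepsilon$,

$$\|\varepsilon W\|\le1\qquad\text{and}\qquad M_p(\varepsilon W)\ge\varepsilon^3(\varepsilon/c_p)^{1/|p|}\gamma .$$

The rest of the proof of Theorem 1 now applies, with $c$ the smaller of $\varepsilon^4$ and $\varepsilon^3(\varepsilon/c_p)^{1/|p|}$. Rescaling $\varepsilon$ by a constant completes the argument. $\square$

If the scores have a bounded density that is continuous and positive at zero, their $p$th absolute moment is finite exactly when $p>-1$. Informally, efficient learners can use the information that the density at the decision boundary is small. In general they cannot use the information that it vanishes.

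## 7. Concluding Remarks

After a rescaling computed from unlabeled data, the leading eigenvectors of the kernel matrix retain essentially all the information in the soft clustering assumption. The additional information in the hard assumption can be cryptographically hidden.

Three limitations remain. First, Theorem 1 loses a factor $\varepsilon^{-4}$ in the number of labels. It determines label complexity at a fixed accuracy, but not the optimal rate as the error tends to zero. Second, our labels are noiseless. Third, Theorem 2 loses a factor $\kappa^2$ in the margin, so it does not rule out efficient algorithms that exploit very wide empty bands. Corollary 1 also leaves the endpoint $p=-1$ open.

## Appendix A. Proof of Lemma 1

Write $\nu_i=e^{-t_i/2}$. Let $\Phi(\lambda)=\int_1^\lambda f(x)\,dx/x$ for $\lambda>1$, and $\Phi(\lambda)=0$ otherwise. Define the potential

$$\Psi(t)=\operatorname{tr}\Phi(K)-\theta\sum_{i=1}^Nt_i .$$

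Let $E_i$ be the projection onto the $i$th coordinate. Then $\partial K/\partial t_i=(E_iK+KE_i)/2$. Since $\lambda\Phi'(\lambda)=f(\lambda)$,

$$\frac{\partial\Psi}{\partial t_i}=P(i,i)-\theta .$$

Let $(\lambda_j,q_j)$ be the eigenvalues and orthonormal eigenvectors of $K$. The function $f$ is continuously differentiable. The Daleckii–Krein formula (Bhatia, 1997, Theorem V.3.3) states that the derivative of $f(K)$ multiplies the entries of the perturbation, in the eigenbasis, by the divided differences of $f$. Hence

$$\frac{\partial^2\Psi}{\partial t_i^2}=\sum_{j,l}\frac{f(\lambda_j)-f(\lambda_l)}{\lambda_j-\lambda_l}\cdot\frac{\lambda_j+\lambda_l}2\;q_j(i)^2q_l(i)^2,$$

where the quotient is $f'(\lambda_j)$ if the two eigenvalues coincide.

For $\lambda>\mu\ge0$ we have $0\le\sqrt{f(\lambda)}-\sqrt{f(\mu)}\le(\lambda-\mu)/\lambda$. This follows by checking the cases $\mu\ge1$, $\mu<1<\lambda$ and $\lambda\le1$. Since $f\le1$, each divided difference lies between $0$ and $2/\max(\lambda_j,\lambda_l)$. The weights $q_j(i)^2q_l(i)^2$ sum to one, so

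$$0\le\frac{\partial^2\Psi}{\partial t_i^2}\le2 .$$

Start from $t=0$. There $\operatorname{tr}K\le1$, so $\Psi=0$. While the scales are not balanced, perform one of the following steps:

- If $P(i,i)>3\theta/2$, decrease $t_i$ by $\theta/4$.
- If $P(i,i)<\theta/2$ and $\nu_i>\varepsilon\gamma$, increase $t_i$ by $\theta/4$.

By Taylor's theorem, each step decreases $\Psi$ by at least $(\theta/2)(\theta/4)-(\theta/4)^2=\theta^2/16$.

Throughout the process $t_i\le L$, where $L=2\ln(1/(\varepsilon\gamma))+1$. Since $\Phi\ge0$, we always have $\Psi\ge-\theta NL$. The process therefore stops after at most $16NL/\theta$ steps. By (2), $1/\theta\le N$. $\square$

## Appendix B. Proof of Lemma 4

The circuit first generates $W$, $S$, $s$ and the training vectors $z_S$ exactly as in Section 5.2. Let $V$ be the span of the training vectors. It has dimension $m_0$ almost surely. Write $s=s_1+s_2$ with $s_1\in V$ and $s_2\in V^\perp$, and let $\rho=\|s_2\|$. The training labels are determined by $(W,S,z_S,s_1)$.

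**Claim 1.** *Given $(W,S,z_S,s_1)$, the vector $s_2$ is uniform on the sphere of radius $\rho$ in $V^\perp$.*

**Proof:** Since $\|s\|=1$, the acceptance probability in (7) does not depend on $s$. Given $W$ and $S$, the density of $(s,z_S)$ with respect to the product of the uniform and Gaussian measures is thus a function of the numbers $\langle s,z_j\rangle=\langle s_1,z_j\rangle$, $j\in S$. It does not depend on the direction of $s_2$. $\square$

**Claim 2.** *$\mathbf P\{\kappa\rho^2<1\}\le4/\kappa$.*

**Proof:** Write $z_j=\zeta_js+g_j$ with $g_j\perp s$. Condition (7) does not involve $g_j$. Given $s$, the $g_j$ are therefore independent standard Gaussians in dimension $k-1$, independent of $\zeta=(\zeta_j)_{j\in S}$. Let $\Gamma$ be their Gram matrix. Then

$$\rho^2=\min_{c\in\mathbb R^{m_0}}\big\{(1-\langle c,\zeta\rangle)^2+c^T\Gamma c\big\}=\frac1{1+\zeta^T\Gamma^{-1}\zeta}.$$

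The inverse Wishart mean is $\mathbf E\Gamma^{-1}=I/(k-m_0-2)$, and $\mathbf E\zeta_j^2\le3$. Hence $\mathbf E\rho^{-2}\le1+3m_0/(m_0+\kappa)\le4$. Markov's inequality gives the claim. $\square$

The circuit gives up if $\kappa\rho^2<1$. Otherwise it discards $s_2$, sets $\omega=\sqrt{\kappa^2\rho^2-\kappa}$, and draws a uniformly random linear isometry $O:\mathbb R^{k-m_0}\to V^\perp$.

Each trial for a test point $i$ uses one challenge pair $(g,b)$. The circuit draws standard Gaussian vectors $g'\in\mathbb R^{k-m_0-\kappa}$ and $g''\in V$, and proposes

$$z=O(g,g')+g''.$$

This is a standard Gaussian vector in $\mathbb R^k$. The proposal is accepted if

$$b+\omega g'_1+\kappa\langle s_1,g''\rangle+\kappa\langle W,x_i\rangle/\beta \bmod 1\ \in\ [1/4,3/4].\tag{8}$$

Suppose that the pairs are genuine, with secret $s_0$. Define

$$\tilde s=s_1+\kappa^{-1}O\big(\sqrt\kappa\,s_0,\ \omega,\ 0,\dots,0\big).$$

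The second summand is uniform on the sphere of radius $\rho$ in $V^\perp$. By Claim 1, $\tilde s$ has the same conditional distribution as $s$. Substituting $b=\sqrt\kappa\langle s_0,g\rangle+e$ turns (8) into (7), with $\tilde s$ in place of $s$. The output therefore has the distribution of Section 5.2.

Suppose that the pairs are uniform. Then the event (8) is independent of the proposal. The accepted test vectors are thus standard Gaussians, independent of each other and of $(W,S,z_S,y'_S)$.

Finally, we stop every rejection loop after $\kappa$ trials. Together with Claim 2, this changes either distribution by at most $4/\kappa+N(2/3)^\kappa\le\varepsilon$. $\square$

## Appendix C. Proof of Theorem 3

*Step 1: A formula with determined but unpredictable variables.* One-way functions yield pseudorandom generators (Håstad, Impagliazzo, Levin, & Luby, 1999). By iteration, a seed of length $\kappa$ can be stretched to any polynomial number $n$ of bits by a circuit of size $n\kappa^{O(1)}$. One-way functions also yield a computationally hiding commitment scheme that is perfectly binding for all but a negligible fraction of its public random strings (Naor, 1991).

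Take $\kappa$ to be a sufficiently small power of $n$. Draw a seed, commit to it, and let $b\in\{\pm1\}^n$ be the output of the generator. Let $\varphi$ be the standard 3-CNF encoding of the statement that the commitment opens to a seed whose output equals the first $n$ variables. It has $n'\le n^{1+\delta/2}$ variables and $O(n')$ clauses.

The sampler knows a satisfying assignment $a\in\{\pm1\}^{n'}$. By the binding property, with probability $1-o(1)$ every satisfying assignment begins with $b$.

The pair $(\varphi,b)$ is computationally indistinguishable from $\varphi$ paired with an independent uniform string. To see this, first replace the committed seed by an independent one, and then replace $b$ by a uniform string.

*Step 2: The sample.* Let $\mathbf e_0,\dots,\mathbf e_{n'}$ be orthonormal, and identify the literals of the $j$th variable with $\pm\mathbf e_j$. Consider the following $J=O(n')$ segments:

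- For each variable $j$, the segment from $\mathbf e_j-\frac34\mathbf e_0$ to $\mathbf e_j+\frac34\mathbf e_0$.
- For each clause with literals $l_1,l_2,l_3$, the segment from $\mathbf e_0$ to $2\mathbf e_0+l_1+l_2+l_3$.

Place $B$ equally spaced points on each segment, including its endpoints. Add $nJB$ copies of each of $\mathbf e_1,\dots,\mathbf e_n$, and call these the *output points*. Then $N=(n^2+1)JB$, and the segments carry less than an $n^{-2}$ fraction of the sample. Divide all points by $4$, so that they lie in the unit ball.

Label the sample by the vector $(1,a)$. Before the division by $4$, its scores have absolute value at least $1/4$ on the variable segments and the output points. They are at least $1$ on the clause segments. Property 1 follows, with $\gamma=1/(16\sqrt{n'+1})$.

*Step 3: One label suffices.* Let $\|w\|\le1$, and suppose that $\langle w,\cdot\rangle$ vanishes somewhere on a segment. Then some sample point has score at most $1/B$ in absolute value, and so

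$$M_p(w)\le N^{1/|p|}/B .$$

Since $|p|>1$, this is smaller than $\gamma^A$ once $B$ is a sufficiently large power of $n$. Fix such a $B$.

Thus, if $M_p(w)\ge\gamma^A$, the score has constant nonzero sign on every segment. In particular $w_0\ne0$, and after a change of sign we may assume $w_0>0$. The variable segments give $|w_j|>\frac34w_0$ for all $j\ge1$. The clause segments give

$$\langle w,l_1+l_2+l_3\rangle>-2w_0 .$$

Three negative literal scores would sum to less than $-\frac94w_0$. Hence $(\operatorname{sgn}w_j)_{j\ge1}$ satisfies $\varphi$.

When the commitment is binding, every labeling in $\mathcal M_p(\gamma^A)$ therefore equals $b$ or $-b$ on the output points. An unbounded learner finds $b$ by exhaustive search and determines the sign from its single label. Its expected test error is $O(n^{-2})$. This proves property 2.

*Step 4: Efficient learners fail.* Let $m\le\gamma^{-2+\delta}$. Then $m=O(n^{1-\delta^2/4})=o(n)$.

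Given $\varphi$ and a string $b$, a distinguisher builds the unlabeled sample and draws a training set and a test point. Except with probability $O(m/n^2)$, all of these are output points; otherwise it rejects. It labels the training set according to $b$, runs the learner, and accepts if the prediction at the test point disagrees with $b$.

If $b$ is the output of the generator, the acceptance probability is at most the learner's expected test error. If $b$ is uniform and independent of $\varphi$, the training labels reveal at most $m$ of its $n$ bits. The acceptance probability is then at least $1/2-O(m/n)$. By Step 1 the two probabilities differ by $o(1)$, which proves property 3. $\square$
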